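\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[utf8]{inputenc}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}

\begin{document}

\title[Expected energy on flat tori]{Short proofs for the expected Riesz
energy of determinantal processes on flat tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Riesz energy, Determinantal processes, Torus, Polarization}

\begin{abstract}
Marzo and Ortega-Cerd\`a found the expected periodic Riesz $s$-energy,
$0<s<d$, of the determinantal process given by a finite set of frequencies on
a $d$-dimensional flat torus. They showed that, when the frequencies fill the
dilates of a domain, the ball is asymptotically optimal. We prove their
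formula by evaluating one integral for one pair of frequencies. We then give
an elementary, self-contained proof that the ball is asymptotically optimal
among all sets of frequencies of a given cardinality.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to simplify the proofs of the results of Marzo and
Ortega-Cerd\`a \cite{MOC18} on the energy of random points in a flat torus.
Throughout, $\Lambda\subset\R^d$ is a lattice with co-volume $|\Lambda|$ and
dual lattice $\Lambda^*$. The torus $\R^d/\Lambda$ is represented by a
fundamental parallelepiped $\Omega$, with the probability measure
$d\mu=dx/|\Lambda|$. Except in Remark~\ref{rem:range} we assume $0<s<d$.

The main theorem of \cite{MOC18} is a closed formula for the expected energy
of the process attached to a finite set $S\subset\Lambda^*$. Our proof
(Theorem~\ref{explicit}) writes the pair intensity as a sum over pairs of
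distinct frequencies before anything is integrated. One integral is then left,
and it produces both terms of the formula.

The formula is used in \cite{MOC18} to find the asymptotically optimal process
and its energy, by way of singular Riemann sums, the Riesz rearrangement
inequality and a tabulated Bessel integral. We reach the same conclusions with
reflections and polar coordinates. The argument also shows that the ball is
asymptotically optimal among arbitrary sets $S$, and not only among those cut
out by dilates of a fixed domain (Theorem~\ref{optimal}).

\subsection{Riesz energy}

Put $e_\xi(x)=e^{2\pi i\langle x,\xi\rangle}$ and, for $t>0$,
\[
g_t(\xi)=\int_{\R^d}e^{-t|x|^2}e_\xi(x)\,dx
=\Big(\frac{\pi}{t}\Big)^{d/2}e^{-\pi^2|\xi|^2/t},
\qquad
dm(t)=\frac{t^{\frac s2-1}}{\Gamma(\frac s2)}\,dt .
\]
In this notation the periodic Riesz potential of \cite{HSS14,HSSS17,MOC18} is
\begin{equation}\label{potential}
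F_{s,\Lambda}(x)=\sum_{v\in\Lambda}\int_1^\infty e^{-t|x+v|^2}\,dm(t)
+\frac1{|\Lambda|}\sum_{\eta\in\Lambda^*\setminus\{0\}}
e_\eta(x)\int_0^1 g_t(\eta)\,dm(t),
\end{equation}
and the energy of $x_1,\dots,x_n\in\Omega$ is
$E_{s,\Lambda}=\sum_{j\ne k}F_{s,\Lambda}(x_j-x_k)$. Two constants will
appear,
\[
a=\frac{2\pi^{d/2}}{\Gamma(\frac s2)(d-s)},
\qquad
c=\frac{\pi^{s-\frac d2}\,\Gamma(\frac{d-s}2)}{\Gamma(\frac s2)} .
\]
They come from the identities
\begin{equation}\label{constants}
\int_1^\infty g_t(0)\,dm(t)=a,
\qquad
\int_0^\infty g_t(\xi)\,dm(t)=c\,|\xi|^{s-d}\quad(\xi\neq0).
\end{equation}
The first is the integral of a power. The second becomes Euler's integral for
$\Gamma(\frac{d-s}2)$ in the variable $\pi^2|\xi|^2/t$.

The first sum in \eqref{potential} has nonnegative terms. As the translates of
$\Omega$ tile $\R^d$, its integral over $\Omega$ is $a$. The second sum
converges absolutely and uniformly, because
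$g_t(\eta)\le C_d\,t^{d/2}|\eta|^{-2d}$. So $F_{s,\Lambda}$ is integrable, and
Fubini's theorem applies when \eqref{potential} is integrated against a
bounded function.

\subsection{Determinantal processes}

A simple point process in $\Omega$ is determinantal with kernel $K$ when its
joint intensities with respect to $\mu$ are
$\rho_k=\det(K(x_i,x_j))_{i,j\le k}$, see \cite[Chap.~4]{HKPV}. We need only
the meaning of the second intensity, which is that
\begin{equation}\label{intensity}
\mathbb E\sum_{j\ne k}f(x_j,x_k)
=\int_{\Omega^2}f(u,v)\,\rho_2(u,v)\,d\mu(u)\,d\mu(v)
\end{equation}
for measurable $f\ge0$. If $K$ is bounded, \eqref{intensity} extends by
linearity to all integrable $f$.

\subsubsection{Flat torus}

A set $S\subset\Lambda^*$ with $n$ elements gives the projection kernel
\[
K_S(u,v)=\sum_{w\in S}e_w(u-v),
\]
whose process has exactly $n$ points. We write $\mathbb E_S$ for the
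expectation under this process. In the notation of \cite{MOC18}, $S$ is the
support of $\kappa_N$ and $n=t_N$.

\subsection{Some known results and methods}

Let $\mathcal E_{s,\Lambda}(n)$ be the infimum of the energies of $n$-point
configurations. Hardin, Saff, Simanek and Su \cite[Theorem~1]{HSSS17} proved
that
\begin{equation}\label{minimal}
\mathcal E_{s,\Lambda}(n)=\frac{a}{|\Lambda|}\,n^2
+C_{s,d}\,|\Lambda|^{-s/d}\,n^{1+s/d}+o(n^{1+s/d}),\qquad n\to\infty,
\end{equation}
with $C_{s,d}$ independent of $\Lambda$. We use this only to state the bound
for $C_{s,d}$ in Section~\ref{sec:bound}.

The closest earlier work is \cite{MOC18} itself. There the two terms of
$\rho_2=n^2-|K_S|^2$ are treated separately. The first is handled by the mean
value of $F_{s,\Lambda}$, quoted from \cite{HSS14}. The second is expanded
into a double and a triple lattice sum, which are merged once the diagonal has
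been taken out. Our proof dispenses with these steps. The gain at this stage
is one of arrangement, since the unfolding of the Gaussians and the integrals
\eqref{constants} are the same as in \cite{MOC18}, and the joining of the two
ranges of $t$ is already in \cite[proof of Theorem~2.3]{HSS14}. In physics the
two terms belonging to a pair of frequencies are the direct and exchange
energies of two plane waves, see \cite{Dir30,Fri97} for the Coulomb case.
Related Fourier computations on the torus are in \cite{BGM24}.

For the optimality of the ball, \cite{MOC18} quotes the Riesz rearrangement
inequality \cite[Theorem~3.7]{LL01}, whose proof goes through a
one-dimensional inequality and the convergence of Steiner symmetrizations. We
prove the case that is needed directly (Proposition~\ref{ball}), with no
compactness argument. The two ideas in that proof are borrowed. That
polarization increases convolution integrals is classical, see Baernstein and
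Taylor \cite{BT76}, and the averaging over reflections is due to Burchard and
Fortier \cite[Section~5]{BF13}. The integration along chords in
Proposition~\ref{value} is a standard device of integral geometry
\cite{San76}. It replaces the distributional Fourier transform and the Bessel
and hypergeometric functions of \cite{MOC18}.

\section{Expected energies}

For a finite set $S\subset\Lambda^*$ let
\[
\Sigma(S)=\sum_{\substack{w,w'\in S\\ w\ne w'}}\frac1{|w-w'|^{d-s}} .
\]
The following is \cite[Theorem~1]{MOC18}.

\begin{theorem}\label{explicit}
If $0<s<d$ and $S\subset\Lambda^*$ has $n$ elements, then
\[
\mathbb E_S(E_{s,\Lambda})
=\frac{a}{|\Lambda|}\,(n^2-n)-\frac{c}{|\Lambda|}\,\Sigma(S).
\]
\end{theorem}

\begin{proof}
The pair intensity is
\[
\rho_2(u,v)=n^2-|K_S(u,v)|^2
=\sum_{\substack{w,w'\in S\\ w\ne w'}}\big(1-e_{w-w'}(u-v)\big).
\]
By \eqref{intensity} and periodicity, each of these $n^2-n$ pairs contributes
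$\int_\Omega(1-e_\xi)F_{s,\Lambda}\,d\mu$ to the expected energy, where
$\xi=w-w'\ne0$. In this integral the first sum of \eqref{potential} unfolds to
an integral over $\R^d$, and of the second sum only the term $\eta=-\xi$
survives. Hence
\begin{equation}\label{pair}
|\Lambda|\int_\Omega(1-e_\xi)F_{s,\Lambda}\,d\mu
=\int_1^\infty\big(g_t(0)-g_t(\xi)\big)\,dm(t)-\int_0^1g_t(\xi)\,dm(t),
\end{equation}
which equals $a-c\,|\xi|^{s-d}$ by \eqref{constants}.
\end{proof}

\begin{remark}\label{rem:range}
Since $\rho_2$ was not split into $n^2$ and $|K_S|^2$, the proof also works
when $F_{s,\Lambda}$ is not integrable. Grouping $\xi$ with $-\xi$ replaces
$1-e_\xi$ by its real part, which is nonnegative. With this change
\eqref{pair} holds for every $s>0$, by Tonelli's theorem. As
$g_t(0)-g_t(\xi)$ has order $t^{-1-d/2}$ at infinity, the expected energy of
$n\ge2$ points is finite exactly when $s<d+2$. The same threshold is known on
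the sphere \cite{BMOC16}. For $d<s<d+2$ the right-hand side of \eqref{pair} is
\[
\int_0^\infty\big(g_t(0)-g_t(\xi)\big)\,dm(t)-\int_0^1g_t(0)\,dm(t)
=-c\,|\xi|^{s-d}+a,
\]
because $\int_0^\infty(1-e^{-y})y^{z-1}\,dy=-\Gamma(z)$ for $-1<z<0$. So the
formula of Theorem~\ref{explicit} holds in that range too.
\end{remark}

To pass to the limit we replace each frequency by a cell. Let $Q$ be a
half-open fundamental parallelepiped of $\Lambda^*$ and let
$d\nu=|\Lambda|\,dx$, so that $\nu(Q)=1$. For bounded measurable sets put
\[
I(U,V)=\int_U\int_V\frac{d\nu(x)\,d\nu(y)}{|x-y|^{d-s}},\qquad I(U)=I(U,U).
\]
Then $I(\lambda U)=\lambda^{d+s}I(U)$ for $\lambda>0$. The integrand is
locally integrable in $\R^{2d}$, so $I(U_j)\to I(U)$ whenever the sets $U_j$
stay in a fixed ball and $|U_j\triangle U|\to0$.

For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of
$S$, such that
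\begin{equation}\label{cells}
|\Sigma(S)-I(S+Q)|\le\varepsilon\,I(S+Q)+C_\varepsilon\,\#S .
\end{equation}
Indeed, a pair $(w,w')\in S^2$ with $w-w'=\xi$ contributes $I(\xi+Q,Q)$ to
$I(S+Q)$, and it contributes $|\xi|^{s-d}$ (or $0$ if $\xi=0$) to $\Sigma(S)$.
The ratio of these two numbers tends to $1$ as $|\xi|\to\infty$. Thus they
differ by at most $\varepsilon I(\xi+Q,Q)$ except for finitely many
$\xi\in\Lambda^*$, and each exceptional $\xi$ comes from at most $\#S$ pairs.

\begin{definition}
A bounded open set $\mathcal D\subset\R^d$ is \emph{admissible} if
$|\partial\mathcal D|=0$ and $\nu(\mathcal D)=1$. We denote by $B$ the
admissible ball centered at the origin.
\end{definition}

The next statement is \cite[Proposition~2]{MOC18}.

\begin{proposition}\label{dilates}
Let $0<s<d$, let $\mathcal D$ be admissible, and put
$S_N=\Lambda^*\cap N^{1/d}\mathcal D$ and $t_N=\#S_N$. As $N\to\infty$ we have
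$t_N\sim N$ and $\Sigma(S_N)\sim I(\mathcal D)N^{1+s/d}$. Consequently
\[
\mathbb E_{S_N}(E_{s,\Lambda})=\frac{a}{|\Lambda|}\,t_N^2
-\frac{c}{|\Lambda|}\,I(\mathcal D)\,t_N^{1+s/d}+o(t_N^{1+s/d}).
\]
\end{proposition}

\begin{proof}
The set $\mathcal D_N=N^{-1/d}(S_N+Q)$ differs from $\mathcal D$ only within
distance $O(N^{-1/d})$ of the compact null set $\partial\mathcal D$. So
$|\mathcal D_N\triangle\mathcal D|\to0$, and
\[
\frac{t_N}{N}=\nu(\mathcal D_N)\longrightarrow1,\qquad
\frac{I(S_N+Q)}{N^{1+s/d}}=I(\mathcal D_N)\longrightarrow I(\mathcal D).
\]
Now apply \eqref{cells} and Theorem~\ref{explicit}.
\end{proof}

It remains to maximize $I$. The idea is to reflect pieces of a set into the
part of $B$ that it leaves empty.

\begin{proposition}\label{ball}
If $0<s<d$ and $U\subset\R^d$ is bounded and measurable with $\nu(U)=1$, then
$I(U)\le I(B)$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the reflection in the boundary of a closed half-space $H$
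containing the origin. Then
\begin{equation}\label{closer}
|\sigma x-y|\le|x-y|\qquad\text{for }x\notin H,\ y\in H.
\end{equation}
Divide $U\setminus\sigma U$ into its part $P$ in $H$ and its part $M$ outside
$H$, and reflect $M$. This gives the set $U^\sigma=(U\setminus M)\cup\sigma M$,
which has the same measure as $U$ because $\sigma M$ is disjoint from $U$. We
have $I(\sigma M)=I(M)$, and the symmetric set $U\cap\sigma U$ interacts
equally with $M$ and $\sigma M$. So by \eqref{closer}
\[
I(U^\sigma)-I(U)=2I(\sigma M,P)-2I(M,P)\ge0 .
\]

The sets $X=U\setminus B$ and $Y=B\setminus U$ have the same Lebesgue measure,
which we call $\delta(U)$. By \eqref{closer} with $y=0$, no point has been
moved away from the origin. A point $x\in X\cap\sigma Y$ satisfies
$\sigma x\notin U$ and $|\sigma x|<|x|$, so it lies in $M$ and has been moved
into $B$. Therefore
\[
\delta(U^\sigma)\le\delta(U)-|X\cap\sigma Y| .
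\]

We choose $\sigma$ by averaging. Fix $R$ with $U\cup B\subset B(0,R)$, and
consider the reflections
$\sigma_{\theta,r}x=x+(r-2\langle x,\theta\rangle)\theta$ with
$\theta\in\Sph^{d-1}$ and $r\in\R$. Since
$r=\langle x+\sigma_{\theta,r}x,\theta\rangle$, the set
$X\cap\sigma_{\theta,r}Y$ is empty for $|r|>2R$. Polar coordinates centered at
$x$ give
\begin{align*}
\int_{\Sph^{d-1}}\int_{-2R}^{2R}|X\cap\sigma_{\theta,r}Y|\,dr\,d\theta
&=\int_X\int_{\Sph^{d-1}}\int_\R\chi_Y(x+r\theta)\,dr\,d\theta\,dx\\
&=\int_X\int_Y\frac{2\,dy\,dx}{|x-y|^{d-1}}
\ge\frac{2\,\delta(U)^2}{(2R)^{d-1}} .
\end{align*}
Hence some $\sigma$ satisfies
$\delta(U^\sigma)\le\delta(U)-\gamma\,\delta(U)^2$, where $\gamma>0$ depends
only on $d$ and $R$.

As $U^\sigma\subset B(0,R)$, this step can be repeated with the same $\gamma$.
We obtain sets $U=U_0,U_1,\dots$ in $B(0,R)$ with $I(U_j)$ nondecreasing and
$\gamma\sum_j\delta(U_j)^2\le\delta(U)$. Thus
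$|U_j\triangle B|=2\delta(U_j)\to0$, and $I(U)\le\lim I(U_j)=I(B)$.
\end{proof}

Propositions~\ref{dilates} and~\ref{ball} show that $B$ is an optimal
admissible domain, which is the optimality result of \cite{MOC18}. Since
\eqref{cells} is uniform in $S$, we can drop the assumption that the
frequencies come from a domain.

\begin{theorem}\label{optimal}
Fix $\Lambda$ and $0<s<d$. As $n\to\infty$,
\[
\inf_{S\subset\Lambda^*,\ \#S=n}\mathbb E_S(E_{s,\Lambda})
=\frac{a}{|\Lambda|}\,n^2-\frac{c}{|\Lambda|}\,I(B)\,n^{1+s/d}+o(n^{1+s/d}).
\]
The same expansion holds for $\mathbb E_S(E_{s,\Lambda})$ when $S$ consists of
the $n$ points of $\Lambda^*$ nearest to the origin, with ties broken
arbitrarily.
\end{theorem}

\begin{proof}
If $\#S=n$ then $\nu(S+Q)=n$, so $I(S+Q)\le I(B)n^{1+s/d}$ by
Proposition~\ref{ball} and scaling. By \eqref{cells},
$\Sigma(S)\le(I(B)+o(1))n^{1+s/d}$ uniformly in $S$.

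For the converse take $\mathcal D=B$ in Proposition~\ref{dilates} and, for
large $n$, choose $N$ with $t_N\le n<t_{N+1}$. Then $N\sim n$. A set $S$ of $n$
nearest points contains $S_N$, so
$\Sigma(S)\ge\Sigma(S_N)\sim I(B)n^{1+s/d}$. Both claims now follow from
Theorem~\ref{explicit}.
\end{proof}

\subsection{The resulting bound for the minimal energy}\label{sec:bound}

We finish by evaluating the constant in Theorem~\ref{optimal}. Let
$\omega_{d-1}=2\pi^{d/2}/\Gamma(\frac d2)$ be the measure of $\Sph^{d-1}$.

\begin{proposition}\label{value}
For $0<s<d$ we have
$-\frac{c}{|\Lambda|}I(B)=A_{s,d}\,|\Lambda|^{-s/d}$, where
\[
A_{s,d}=-d\left[2\pi\Big(\frac{d}{\omega_{d-1}}\Big)^{1/d}\right]^s
\frac{\Gamma(\frac{d-s}2)\,\Gamma(\frac{s+1}2)}
{2\sqrt\pi\,\Gamma(\frac s2+1)\,\Gamma(\frac{d+s}2+1)} .
\]
In particular, the constant in \eqref{minimal} satisfies
$C_{s,d}\le A_{s,d}<0$.
\end{proposition}

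\begin{proof}
By scaling, $I(B)=|\Lambda|^{1-s/d}(d/\omega_{d-1})^{1+s/d}J$, where
\[
J=\int_{|x|<1}\int_{|y|<1}\frac{dy\,dx}{|x-y|^{d-s}}
=\int_{\Sph^{d-1}}\int_{|x|<1}\frac{\ell(x,\theta)^s}{s}\,dx\,d\theta
\]
and $\ell(x,\theta)$ is the distance from $x$ to the unit sphere in the
direction $\theta$. Fix $\theta$ and integrate along the chords parallel to
it. The chord through $z\in\theta^\perp$ has length $L=2\sqrt{1-|z|^2}$ and
contributes $L^{s+1}/(s(s+1))$. What is left is a beta integral:
\[
J=\frac{2^{s+1}\omega_{d-1}}{s(s+1)}
\int_{\{z\in\R^{d-1}:\,|z|<1\}}(1-|z|^2)^{\frac{s+1}2}\,dz
=\frac{2^s\,\omega_{d-1}\,\pi^{\frac{d-1}2}\,\Gamma(\frac{s+1}2)}
{s\,\Gamma(\frac{d+s}2+1)} .
\]
(For $d=1$ the integral in $z$ is read as $1$.) Inserting the value of $c$
gives the formula. The bound for $C_{s,d}$ follows from
Theorem~\ref{optimal}, since
$\mathcal E_{s,\Lambda}(n)\le\mathbb E_S(E_{s,\Lambda})$ whenever $\#S=n$.
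\end{proof}

\begin{remark}
The duplication formula
$\sqrt\pi\,\Gamma(d+1)=2^d\,\Gamma(\frac{d+1}2)\Gamma(\frac d2+1)$ shows that
$A_{s,d}$ is the constant found in \cite[Proposition~3 and Remark~2]{MOC18}.
\end{remark}

\end{document}
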